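# A Short Proof of Sure Screening via Conditional Martingale Difference Divergence

Claude

*Autonomous unpublished manuscript*

*Abstract:* The sure screening property of a model-free method is usually proved by splitting the dependence measure into several $U$-statistics and truncating each of them. In this article, we give a short proof of the sure screening and ranking consistency theorem of Fang, Yuan, Yin and Ye for the conditional martingale difference correlation ($\mathrm{CMC}_{\mathcal H}$). The proof applies the scalar Bernstein inequality to one row of the kernel matrix at a time, and uses neither truncation nor the theory of $U$-statistics. Under the same moment condition, it also enlarges the admissible dimension from $\log p=o(n^{(1-2\kappa)/3})$ to $\log p=o(n^{1-2\kappa})$. In addition, we make explicit how the constants depend on the denominators of the correlations, and show that some such dependence is unavoidable.

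*Key words and phrases:* Bernstein's inequality; Conditional screening; Ranking consistency; Sure screening property.

## 1. Introduction

Variable screening reduces an ultrahigh-dimensional problem by discarding predictors with small dependence scores. Following Fan and Lv (2008), one asks that all active predictors survive with probability tending to one. This is the *sure screening property*, and it rests on an exponential bound for the error of each estimated score.

Such bounds are known for many model-free scores. Li, Zhong and Zhu (2012) treated distance correlation. They expanded the distance covariance into three terms, truncated the resulting $U$-statistics, applied the blocking argument of Hoeffding (1963) to the bounded parts, and estimated the unbounded parts separately. Shao and Zhang (2014) obtained a result of the same type for martingale difference correlation. Fang, Yuan, Yin and Ye (2026) introduced the kernel-based conditional measure $\mathrm{CMC}_{\mathcal H}$. Their main result, Theorem 4, gives uniform convergence, sure screening and ranking consistency. Its proof, as outlined in their Remark 8, again expands and truncates.

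Two routes avoid truncation. For bounded kernels it is unnecessary (Balasubramanian, Sriperumbudur and Lebanon, 2013; Poignard et al., 2022). For sub-exponential kernels, the blocking argument applies directly (Pitcan, 2017, Theorem 4.4). However, neither route covers the denominator of $\mathrm{CMC}_{\mathcal H}$. It contains products $Y_i^2Y_l^2$ of squared responses, which need not have a moment generating function. Blocking must then be combined with a further tool, such as the sub-Weibull inequalities of Kuchibhotla and Chakrabortty (2022); see Pitcan (2017, Remark 4.6).

We work instead with the rows of the kernel matrix. Given the $i$th observation, the off-diagonal entries of row $i$ are i.i.d. Conditioning in this way and taking a union bound over rows is a standard device for the degrees of random neighborhood graphs; see Hein, Audibert and von Luxburg (2007). Our observation is that this device proves the whole screening theorem, provided that each row is allowed an error proportional to its own scale.

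The resulting proof has three advantages. First, one elementary lemma handles the centering, the numerator and both factors of the denominator. Second, the estimator is analyzed as it is defined, with no expansion into moments, no sums over triples, no blocking and no truncation level. Third, the bound is stronger, because nothing is lost in balancing a bounded part against an unbounded one.

Section 2 recalls the measure and its estimator, Section 3 states the results, and Section 4 concludes. The proof is in Appendices A and B. Appendix C deals with vanishing and small denominators.

## 2. General methodology

**Notations.** Let $Z=(Y,\boldsymbol X)$, where $Y$ is a continuous response and $\boldsymbol X=(X_1,\dots,X_p)^T$. Let $Z',Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, with $n\ge4$. For a symmetric function $h(z,z')$, put
$$
m_h(z)=Eh(z,Z),\qquad \theta_h=Eh(Z,Z'),\qquad \tilde h(z,z')=h(z,z')-m_h(z)-m_h(z')+\theta_h .
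$$
We identify $h$ with the array $h_{il}=h(Z_i,Z_l)$, and multiply arrays entry by entry. The off-diagonal row means and the off-diagonal mean of an array are
$$
R_i(h)=\frac1{n-1}\sum_{l:\,l\ne i}h_{il},\qquad U(h)=\frac1n\sum_{i=1}^nR_i(h).
$$
The centered array of Fang et al. (2026) is $h^*_{il}=h_{il}-\bar h_{i\cdot}-\bar h_{l\cdot}+\bar h_{\cdot\cdot}$, where
$$
\bar h_{i\cdot}=\frac1{n-2}\sum_{l=1}^nh_{il},\qquad \bar h_{\cdot\cdot}=\frac1{(n-1)(n-2)}\sum_{i,l=1}^nh_{il}. \tag{2.1}
$$

### 2.1 Conditional Martingale Difference Divergence

Fix a conditional set $S\subset\{1,\dots,p\}$ of size $d_1$, and an index $j\in S^c$. Let $w_1,w_2$ be nonnegative, even, integrable weights, with kernels
$$
k_r(u,u')=\int e^{\mathrm i\langle t,u-u'\rangle}w_r(t)\,dt,\qquad r=1,2.
$$
Rescaling the weights does not change the scores defined below, so we take $\int w_r=1$. Then $k_r$ is continuous, $|k_r|\le1$ and $k_r(u,u)=1$. If $S$ is empty, $k_1\equiv1$.

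**Definition 1** (Fang et al., 2026). The conditional martingale difference divergence is given by
$$
\mathrm{CMD}^2_{\mathcal H}(Y,X_j|\boldsymbol X_S)=\iint|E(\xi\zeta)|^2\,w_1(t_1)w_2(t_2)\,dt_1dt_2,
$$
where $\xi$ and $\zeta$ are the variables $Ye^{\mathrm i\langle t_1,\boldsymbol X_S\rangle}$ and $e^{\mathrm it_2X_j}$ with their means subtracted.

Suppressing $j$, define
$$
a(z,z')=yy'k_1(\boldsymbol x_S,\boldsymbol x_S'),\qquad b(z,z')=k_2(x_j,x_j'),
$$
and let $\sigma_{fh}=E[\tilde f(Z,Z')\tilde h(Z,Z')]$ for $f,h\in\{a,b\}$. We have
$$
|E(\xi\zeta)|^2=E(\xi\overline{\xi'}\,\zeta\overline{\zeta'}),\qquad \int\xi\overline{\xi'}\,w_1\,dt_1=\tilde a(Z,Z'),\qquad \int\zeta\overline{\zeta'}\,w_2\,dt_2=\tilde b(Z,Z').
$$
Hence $\mathrm{CMD}^2_{\mathcal H}=\sigma_{ab}$ by Fubini's theorem. This doubly centered form is familiar from distance covariance (Lyons, 2013). Also $\sigma_{hh}=Eh^2+\theta_h^2-2Em_h^2$, so $\sigma_{aa}$ and $\sigma_{bb}$ are the normalizers $v(k_{1_Y},\boldsymbol X_S)$ and $v(k_2,X_j)$ of Fang et al. (2026).

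### 2.2 Empirical Estimators

**Definition 2.** Let $\hat\sigma_{fh}=U(f^*h^*)$. The score $\omega_j=\mathrm{CMC}^2_{\mathcal H}(Y,X_j|\boldsymbol X_S)$ and its estimator are
$$
\omega_j=\frac{\sigma_{ab}}{\sqrt{\sigma_{aa}\sigma_{bb}}},\qquad \hat\omega_j=\frac{\hat\sigma_{ab}}{\sqrt{\hat\sigma_{aa}\hat\sigma_{bb}}}=\frac{\sum_{i\ne l}a^*_{il}b^*_{il}}{\sqrt{\sum_{i\ne l}a^{*2}_{il}\sum_{i\ne l}b^{*2}_{il}}}, \tag{2.2}
$$
with the convention $0/0=0$. Both lie in $[-1,1]$ by the Cauchy–Schwarz inequality.

**Remark 1.** The squares in Definitions 2 and 3 of Fang et al. (2026) are not placed consistently, and (2.2) follows the convention of their Appendix B. One may instead take the squares of both ratios as the scores. Since $|\hat\omega_j^2-\omega_j^2|\le2|\hat\omega_j-\omega_j|$, Theorems 1 and 2 below then hold with $c_0/4$ in place of $c_0$.

**A motivating example.** Let $S$ be empty and $Y\sim N(0,1)$. Then $\tilde a_{il}^2=Y_i^2Y_l^2$, and $E\exp(\lambda Y_i^2Y_l^2)=\infty$ for every $\lambda>0$. Yet after division by $Y_i^2$, the off-diagonal entries of row $i$ are i.i.d. $\chi_1^2$ variables. So every row mean is within $\epsilon Y_i^2$ of its conditional expectation, except with exponentially small probability. These errors average to $\epsilon\, n^{-1}\sum_iY_i^2$, which is of order $\epsilon$. Lemma 1 in Appendix A is this argument for a general kernel.

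## 3. $\mathrm{CMC}_{\mathcal H}$-based Variable Screening

### 3.1 Sure Screening Property

Let $\mathcal D_S$ be the set of $j\in S^c$ for which $E(Y|\boldsymbol X_S,X_j)$ depends on $X_j$. Write $s_n=|\mathcal D_S|$ and $\mathcal I_S=S^c\setminus\mathcal D_S$. Given $c>0$ and $0\le\kappa<1/2$, the selected set is $\hat{\mathcal D}_S=\{j\in S^c:\hat\omega_j\ge cn^{-\kappa}\}$. We use the two conditions of Fang et al. (2026).

**(A1)** $E\exp(2s_0Y^2)<\infty$ for some $s_0>0$.

**(A2)** $\min_{j\in\mathcal D_S}\omega_j\ge2cn^{-\kappa}$.

Two numbers govern the constants. The first is
$$
B=\max\big\{1/s_0,\ E[g(Z)^4e^{s_0g(Z)^2}]\big\},\qquad\text{where } g(z)=(1+y^2)^{1/2}.
$$
Under (A1), $1\le Eg(Z)^2\le B<\infty$. The second is $\nu$, the smallest nonzero number among $1$, $\sigma_{aa}$ and the values of $\sigma_{bb}$ for $j\in S^c$. By definition, $0<\nu\le1$.

**Theorem 1.** *Under (A1), there is a constant $c_0>0$, depending only on $B$, such that for all $j\in S^c$, $n\ge4$ and $t>0$,*
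$$
P(|\hat\omega_j-\omega_j|\ge t)\le15\,n\exp(-c_0\nu^2nt^2). \tag{3.1}
$$

A union bound then gives Theorem 4 of Fang et al. (2026), which we state with its constants filled in.

**Theorem 2.** *Assume (A1), and let $0<\gamma<1/2-\kappa$. Put $c_1=c_1'=1$ and $c_2=c_0\nu^2\min(c^2,1/4)$. Then, for any conditional set,*
$$
P\Big\{\max_{j\in S^c}|\hat\omega_j-\omega_j|\ge cn^{-\kappa}\Big\}\le15(p-d_1)\big[\exp(-c_1n^{1-2(\kappa+\gamma)})+n\exp(-c_2n^\gamma)\big]. \tag{3.2}
$$
*Under (A2) as well,*
$$
P(\mathcal D_S\subset\hat{\mathcal D}_S)\ge1-15s_n\big[\exp(-c_1n^{1-2(\kappa+\gamma)})+n\exp(-c_2n^\gamma)\big]. \tag{3.3}
$$
*For a gap $\delta=\min_{j\in\mathcal D_S}\omega_j-\max_{j\in\mathcal I_S}\omega_j>0$,*
$$
P\Big\{\max_{j\in\mathcal I_S}\hat\omega_j<\min_{j\in\mathcal D_S}\hat\omega_j\Big\}\ge1-15(p-d_1)\big[\exp(-c_1'\delta^2n^{1-2\gamma})+n\exp(-c_2n^\gamma)\big]. \tag{3.4}
$$

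**Remark 2.** Suppose that $B$ and $\nu$ are fixed. The best choice in (3.2) is $\gamma=(1-2\kappa)/3$, which allows $\log p=o(n^{(1-2\kappa)/3})$. Theorem 1 bounds the same probability by $15pn\exp(-c_0\nu^2c^2n^{1-2\kappa})$, which allows $\log p=o(n^{1-2\kappa})$. Li, Zhong and Zhu (2012) noted this range for distance correlation when all variables are bounded.

### 3.2 The Role of the Denominators

The original statement does not say what its constants depend on. Ours depend on the distribution only through $B$ and $\nu$. They are therefore free of $p$ whenever $\nu$ stays bounded away from zero. This holds, for example, when the law of $(Y,\boldsymbol X_S)$ is fixed and the predictors share a marginal law.

The proof of Theorem 2 in fact gives $n^{2\gamma}$ in place of $n^\gamma$. So (3.2)–(3.4) hold with $c_2=c_0\min(c^2,1/4)$ even when $\nu$ tends to zero, provided that $\nu\ge n^{-\gamma/2}$. The next proposition shows that no proof can remove the dependence on the denominators altogether. It is not used in proving Theorems 1 and 2.

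**Proposition 1.** *There are a bounded response $Y$ and predictors $X_1,X_2,\dots$ with the following properties, for $p=n$, $S=\emptyset$ and a Gaussian kernel. Conditions (A1) and (A2) hold with $c=1/4$ and $\kappa=0$, and $\delta\ge1/2$. But each of (3.2)–(3.4) fails for large $n$ if $c_1,c_1',c_2$ and the factor $15$ are replaced by any fixed positive constants.*

## 4. Conclusion

In this article, we derived the screening theorem for $\mathrm{CMC}_{\mathcal H}$ from Bernstein's inequality for i.i.d. scalar averages. Conditioning on one observation separates the two unbounded factors in each kernel entry, and this makes truncation unnecessary. The price is the factor $n$ in (3.1), which is harmless when $p\ge n$. Marginal screening is included as the case $S=\emptyset$.

# Appendix

## A. Bernstein's Inequality, Row by Row

Write $g_i=g(Z_i)$, and recall that $g\ge1$.

**Lemma 1.** *Assume (A1). Let $h$ be symmetric with $|h(z,z')|\le g(z)^\alpha g(z')^\alpha$, where $\alpha\in\{1,2\}$, and let $0<\epsilon\le1$. With probability at least $1-3ne^{-n\epsilon^2/(4B)}$,*
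$$
\sum_ig_i^2\le2Bn,\qquad |R_i(h)-m_h(Z_i)|\le\epsilon g_i^\alpha\ \text{ for all } i,\qquad |U(h)-\theta_h|\le3B\epsilon .
$$

*Proof.* We first recall the classical Bernstein argument. Let $|\phi|\le g^2$ and $|\lambda|\le s_0$. Since $e^x\le1+x+x^2e^{|x|}/2$, we have $Ee^{\lambda\phi(Z)}\le\exp\{\lambda E\phi(Z)+B\lambda^2/2\}$. Markov's inequality with $\lambda=\pm\epsilon/B$ gives
$$
P\Big\{\Big|\frac1N\sum_{l=1}^N\phi(Z_l)-E\phi(Z)\Big|>\epsilon\Big\}\le2e^{-N\epsilon^2/(2B)}. \tag{A.1}
$$

Apply (A.1) with $N=n$ to $\phi=g^2$ and to $\phi=m_h/B$. For each $i$, condition on $Z_i$ and apply it to $\phi=h(Z_i,\cdot)/g_i^\alpha$ and the other $n-1$ observations. The total failure probability is at most
$$
2(n+2)e^{-(n-1)\epsilon^2/(2B)}\le3ne^{-n\epsilon^2/(4B)}.
$$
Outside the failure events, the first two claims hold, and
$$
|U(h)-\theta_h|\le\frac1n\sum_i|R_i(h)-m_h(Z_i)|+\Big|\frac1n\sum_im_h(Z_i)-\theta_h\Big|\le2B\epsilon+B\epsilon.\qquad\square
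$$

## B. Proofs of the Theorems

### B.1 Proof of Theorem 1

We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $B$. Throughout, $f,h\in\{a,b\}$. Since $|k_1|,|k_2|\le1$ and $Eg(Z)\le\sqrt B$,
$$
|h(z,z')|\le g(z)g(z'),\quad |m_h(z)|\le\sqrt B\,g(z),\quad |\theta_h|\le B,\quad |\tilde h(z,z')|\le4B\,g(z)g(z'). \tag{B.1}
$$
Let $n^{-1/2}\le\epsilon\le1$. Apply Lemma 1 with $\alpha=1$ to $a$ and $b$, and with $\alpha=2$ to the three functions $\tilde f\tilde h/(4B)^2$. All the conclusions hold on an event of probability at least $1-15ne^{-n\epsilon^2/(4B)}$. The three steps below are deterministic and take place on this event.

*Step 1: the entries.* By (2.1),
$$
\bar h_{i\cdot}=R_i(h)+\frac{R_i(h)+h_{ii}}{n-2},\qquad \bar h_{\cdot\cdot}=U(h)+\frac{2U(h)}{n-2}+\frac{\sum_ih_{ii}}{(n-1)(n-2)}.
$$
Lemma 1 and (B.1) give
$$
|R_i(h)|\lesssim g_i,\qquad |U(h)|\lesssim1,\qquad |h_{ii}|\le g_i^2\le\sqrt{2Bn}\,g_i,\qquad \sum_i|h_{ii}|\le2Bn.
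$$
As $n^{-1/2}\le\epsilon$, Lemma 1 now yields $|\bar h_{i\cdot}-m_h(Z_i)|\lesssim\epsilon g_i$ and $|\bar h_{\cdot\cdot}-\theta_h|\lesssim\epsilon$. Therefore
$$
|h^*_{il}-\tilde h_{il}|\lesssim\epsilon\,g_ig_l\qquad\text{for all } i\ne l. \tag{B.2}
$$

*Step 2: the inner products.* By (B.1) and (B.2), $|f^*_{il}h^*_{il}-\tilde f_{il}\tilde h_{il}|\lesssim\epsilon g_i^2g_l^2$. Averaging over $i\ne l$ gives
$$
|\hat\sigma_{fh}-U(\tilde f\tilde h)|\lesssim\epsilon\Big(\frac1n\sum_ig_i^2\Big)^2\lesssim\epsilon .
$$
Lemma 1 also gives $|U(\tilde f\tilde h)-\sigma_{fh}|\lesssim\epsilon$. Hence, for some $K\ge2B$ depending only on $B$,
$$
|\hat\sigma_{fh}-\sigma_{fh}|\le K\epsilon. \tag{B.3}
$$

*Step 3: the ratio.* Put $r=K\epsilon/\nu$, $D=\sqrt{\sigma_{aa}\sigma_{bb}}$ and $\hat D=\sqrt{\hat\sigma_{aa}\hat\sigma_{bb}}$. Suppose that $D>0$, so that $\sigma_{aa},\sigma_{bb},D\ge\nu$. By (B.3), the nonnegative numbers $\hat\sigma_{aa}/\sigma_{aa}$ and $\hat\sigma_{bb}/\sigma_{bb}$ lie within $r$ of $1$. So does their geometric mean $\hat D/D$. Since $\hat\sigma_{ab}=\hat\omega_j\hat D$ and $|\hat\omega_j|\le1$,
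$$
|\hat\omega_j-\omega_j|=\Big|\hat\omega_j\Big(1-\frac{\hat D}{D}\Big)+\frac{\hat\sigma_{ab}-\sigma_{ab}}{D}\Big|\le2r. \tag{B.4}
$$
The case $D=0$ occurs only when $b$ is almost surely constant. Appendix C.1 checks that $|\hat\omega_j-\omega_j|\le2r$ in that case too.

To finish, we may assume $t\le2$. Take $\epsilon=\nu t/(3K)\le1$, so that $2r<t$. If $\epsilon\ge n^{-1/2}$, we have shown that
$$
P(|\hat\omega_j-\omega_j|\ge t)\le15ne^{-n\epsilon^2/(4B)}.
$$
If $\epsilon<n^{-1/2}$, the right-hand side exceeds $1$. This proves (3.1) with $c_0=1/(36BK^2)$. $\square$

### B.2 Proof of Theorem 2

Since $1-2\kappa>2\gamma$, Theorem 1 gives
$$
P(|\hat\omega_j-\omega_j|\ge cn^{-\kappa})\le15n\exp(-c_2n^{2\gamma}).
$$
Summing over $j\in S^c$ proves (3.2). Under (A2), an index $j\in\mathcal D_S$ is missed only if $|\hat\omega_j-\omega_j|\ge cn^{-\kappa}$. Summing over $\mathcal D_S$ therefore proves (3.3).

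If $\delta^2n^{1-2\gamma}<1$, the right-hand side of (3.4) is negative and there is nothing to prove. Otherwise $n\delta^2\ge n^{2\gamma}$, and Theorem 1 gives $P(|\hat\omega_j-\omega_j|\ge\delta/2)\le15n\exp(-c_2n^{2\gamma})$. The ranking is correct when all $p-d_1$ errors are less than $\delta/2$, which proves (3.4). $\square$

## C. Vanishing and Small Denominators

We use two identities that follow directly from (2.1):
$$
\sum_{i\ne l}h^*_{il}=-\sum_ih_{ii},\qquad\text{and}\qquad h^*_{il}=-\frac1{n-1}\ \text{ if } h\equiv1. \tag{C.1}
$$

### C.1 The Case $D=0$

If $\sigma_{hh}=0$, the continuous function $\tilde h$ vanishes at all pairs $z,z'$ in the support of $Z$. For such pairs,
$$
h(z,z)+h(z',z')-2h(z,z')=\tilde h(z,z)+\tilde h(z',z')-2\tilde h(z,z')=0.
$$
For $h=a$, the left-hand side is at least $(|y|-|y'|)^2$. Then $|Y|$ would be constant, which is impossible for a continuous response. So $D=0$ forces $\sigma_{aa}\ge\nu$ and $\sigma_{bb}=0$, and the display gives $b\equiv1$ on the support.

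Now $\omega_j=0$, and (C.1) gives $|\hat\omega_j|\sqrt{\hat\sigma_{aa}}=|U(a^*)|\le2B/(n-1)\le K\epsilon$. By (B.3) and $\nu\le1$,
$$
|\hat\omega_j|\le\Big|1-\sqrt{\hat\sigma_{aa}/\sigma_{aa}}\Big|+\frac{K\epsilon}{\sqrt{\sigma_{aa}}}\le2r.\qquad\square
$$

### C.2 Proof of Proposition 1

Let $k_2(x,x')=e^{-(x-x')^2}$, and let $Y\sim\mathrm{Unif}[-1,1]$ and $V\sim\mathrm{Unif}[0,1]$ be independent. Set $X_1=0$. For $j\ge2$, put $\eta_j=(10j)^{-3}$ and
$$
X_j=\begin{cases}1&\text{if } V\le\eta_j^6,\\ \eta_j\mathbf 1(Y>0)&\text{otherwise.}\end{cases}
$$
Then (A1) holds, $X_1$ is the only inactive predictor, and $\omega_1=0$.

*The population scores.* Fix $j\ge2$. Let $u=\operatorname{sgn}(Y)\operatorname{sgn}(Y')$ and $\tau=(1-e^{-\eta_j^2})/2\ge\eta_j^2/4$. The $[0,1]$-valued variables $b(Z,Z')$ and $1-\tau+\tau u$ agree except with probability at most $2\eta_j^6$. The map $h\mapsto\tilde h$ is an orthogonal projection in $L^2$, so
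$$
\|\tilde b/\tau-u\|_2\le4\sqrt2\,\eta_j<0.01.
$$
We have $\|u\|_2=1$, and the cosine of the angle between $\tilde a=YY'$ and $u$ is $(E|Y|)^2/EY^2=3/4$. Thus $\omega_j\ge0.74/1.01>1/2$, which gives (A2) and $\delta\ge1/2$.

*The estimated scores.* Let $F$ be the event that $X_n$ equals $1$ in observations $1$ and $2$ only, and that
$$
Y_1\ge0.9,\qquad Y_2\le-0.9,\qquad \Big|\sum_{i\ge3}Y_i\Big|\le\sqrt n.
$$
By independence and Chebyshev's inequality, $P(F)\ge c'n^{-36}$ for some $c'>0$.

Take $j=n$ and $q=1-e^{-1}$. On $F$, up to errors $O(n^{-3})$, the entry $b_{il}$ equals $1-q$ when exactly one index is in $\{1,2\}$, and equals $1$ otherwise. Substituting in (2.1) gives, for $i\ne l$,
$$
b^*_{il}=-\frac1{n-1}+e_{il}+O(n^{-3}),\qquad e_{il}=\frac{2q}{(n-1)(n-2)}\times\begin{cases}(n-2)(n-3)&\text{if } i,l\le2,\\ 2&\text{if } i,l\ge3,\\ -(n-3)&\text{otherwise.}\end{cases}
$$
The off-diagonal row sums of $e$ vanish, so $\sum_{i\ne l}a^*_{il}e_{il}=\sum_{i\ne l}Y_iY_le_{il}$. The entries $a^*_{il}$ are bounded. Using (C.1), we obtain on $F$
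$$
\sum_{i\ne l}a^*_{il}b^*_{il}=\frac1{n-1}\sum_iY_i^2+4qY_1Y_2+O(n^{-1/2})\le1-3.24\,q+O(n^{-1/2}).
$$
This is negative for large $n$, so $\hat\omega_n<0$. On the other hand, $\hat\omega_1>0$ by (C.1).

Thus, on $F$, the error $|\hat\omega_n-\omega_n|$ exceeds $1/2$, the active predictor $X_n$ is discarded, and $X_n$ ranks below the inactive predictor $X_1$. All three failure probabilities are therefore at least $c'n^{-36}$. With $p=n$ and fixed constants, the failure bounds in (3.2)–(3.4) decay faster than every power of $n$, so each of them fails for large $n$. $\square$
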